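# Bounding the precision of product set models of arbitrary fault triggers

Claude

*Autonomous unpublished manuscript*

***Abstract*— A failing input can be generalized by finding the values that each field may take, with the others held fixed, and forming their Cartesian product. We ask how precise this description is when the fault trigger is not a product set. Suppose that each of $N$ fields takes $q$ values and that the seed is a uniformly random failing input. We prove that the geometric means of precision and recall satisfy $P\ge R^{\beta}$, where $\beta<1$ depends only on $q$. The best such exponent is $1-\Theta(1/\log q)$. For fixed $q$ and triggers of density $e^{-o(N)}$, we find the exact exponent: for almost every seed, every product set containing the seed has precision at least $\mathrm{recall}^{\alpha}e^{-o(N)}$, where $\alpha=\ln q/(q\ln q-(q-1)\ln(q-1))$. For Boolean fields this is a square-root law. The hierarchical product set learning algorithm attains the exponent $\alpha$ on a simple capacity constraint.**

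## I. Introduction

A developer who is handed one failing input with a thousand fields needs to know which of them matter. Vernaza, Guttendorf, Wagner and Koopman [1] address this need with hierarchical product set learning (HPSL). Their algorithm mutates the failing input, called the seed, and reports a set of permitted values for each field. They prove that the report is exact when the failing inputs form a Cartesian product. For other triggers, they estimate its precision by sampling, and they regard recall as a secondary concern.

This leaves open what precision one should expect. Suppose that the fields assign jobs to $q$ servers, and that the faulty code is reached exactly when no server is overloaded. Any single job can move to a server with spare capacity, so the report permits all such moves. Most combinations of these moves may nevertheless overload a server. In high dimension, it is not clear that single-field tests say anything about inputs in which all fields change together.

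We show that they do, and that the guarantee is expressed in terms of recall. For a random seed, the product of the single-field results can be very imprecise, on geometric average, only if its recall is smaller still by a fixed power. This requires no assumption about the trigger.

We make three contributions. First, we prove this precision–recall inequality with an exponent that depends only on the number of values per field (Theorem 1). Second, we prove a bound with a better exponent, at the cost of a factor depending on the dimension and on the trigger's density (Theorem 2). For most seeds, it covers every product set containing the seed, including the output of HPSL. Third, we show that the server example attains the second exponent (Theorem 4). It follows that, in the first bound, the distance of the exponent from 1 is within a factor of eight of optimal. We do not close this gap for triggers of arbitrary density.

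## II. Method

Let $\mathcal X$ be a set of $q\ge2$ values, and let $\tau\subseteq\mathcal X^N$ be any nonempty set of failing inputs. Its *density* is $\rho=|\tau|/q^N$. Following [1], $s^{x\to\mathcal F}$ denotes the input $s$ with every field in $\mathcal F$ set to $x$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms, and $U_A$ is the uniform distribution on $A$.

### A. The local product of a seed

For $s\in\tau$, define
$$\tau_f(s)=\{x\in\mathcal X: s^{x\to\{f\}}\in\tau\},\qquad \hat\tau(s)=\prod_{f=1}^N\tau_f(s).$$
We call $\hat\tau(s)$ the *local product* of $s$. It contains every product set $B$ with $s\in B\subseteq\tau$.

HPSL recursively halves the set of fields. On reaching a single field $f$, it reports $\tau_f(s)$. It stops early at a group $\mathcal F$ if $s^{x\to\mathcal F}\in\tau$ for every $x$, and then reports $\mathcal X$ for each field in the group. Its output therefore contains $\hat\tau(s)$, and equals it unless an early stop hides a restriction.

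### B. Computing the local product with queries

Testing every single-field change takes $N(q-1)$ queries. If membership in $\tau$ is known to depend on at most $k$ fields, Algorithm 1 uses a number of queries logarithmic in $N$ (Theorem 3). It is a standard voting scheme from noisy group testing [2].

> **Algorithm 1: Local product by pooled mutation**
>
> *Input:* a seed $s\in\tau$, a bound $k\ge1$, an error probability $\delta$.
>
> For each $x\in\mathcal X$:
> 1. Draw $T=\lceil32k\ln(Nq/\delta)\rceil$ independent groups $\mathcal F$, including each field independently with probability $1/(4k)$.
> 2. Query $s^{x\to\mathcal F}$ for each group.
> 3. Permit $x$ in field $f$ if a strict majority of the groups containing $f$ triggered the fault.

### C. Precision and recall

The *precision*, *recall* and *generalization factor* of a nonempty product set $C$ are
$$p(C)=\frac{|C\cap\tau|}{|C|},\qquad r(C)=\frac{|C\cap\tau|}{|\tau|},\qquad g(C)=\frac{|C|}{q^N}.$$
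For $s$ uniform on $\tau$, let
$$P=\exp\mathbb E\ln p(\hat\tau(s)),\qquad R=\exp\mathbb E\ln r(\hat\tau(s)).$$
The expected precision is at least $P$. By Markov's inequality, all but a $\delta$ fraction of seeds have precision at least $P^{1/\delta}$.

Our bounds use the constants
$$\kappa=\frac{\ln q}{(q-1)\ln\frac q{q-1}},\qquad \alpha=\frac{\kappa}{\kappa+1},\qquad \beta=\frac{8\kappa}{8\kappa+1}.$$
For $q=2,3,10,100$, the exponent $\alpha$ is $1/2$ and approximately $0.575$, $0.708$, $0.822$.

## III. Discussion

This section explains how to read the bounds and why their hypotheses are needed.

*1) Low precision implies many causes:* If $\tau$ is a union of $m$ product sets, then $P\ge m^{-\beta}$ (Corollary 1). A small value of $P$ therefore shows that the trigger has no short description as such a union.

*2) High precision does not validate the model:* There is no converse inequality. If $\tau$ consists of the Boolean inputs of even parity, every local product is a single point. Then $P=1$ and $R=2^{1-N}$.

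*3) Early stopping:* If $\tau$ consists of the $q$ constant inputs, HPSL stops at its first call and returns $\mathcal X^N$. The recall is 1 and the precision is $q^{1-N}$. Thus Theorem 1 does not extend from the local product to unmodified HPSL. Theorem 2 does cover HPSL, and this example shows why it needs a correction for density.

*4) Limitations:* Arbitrary seeds have no such guarantee. If $\tau$ consists of the Boolean inputs with at most one 1, the all-zero seed has recall 1 and precision $(N+1)2^{-N}$. Seeds produced by test case reduction need not be uniform. Also, Theorem 2 is mainly an asymptotic statement, since its correction factor is substantial at small $N$. Theorem 1 has no such factor.

## IV. Analysis

We begin with two elementary facts. Let $s$ be uniform on $\tau$, and let $\pi_f$ be the conditional law of $s_f$ given $s_1,\dots,s_{f-1}$. Put
$$D_f=\mathbb E\,\mathrm{KL}(U_{\tau_f(s)}\,\|\,\pi_f)\ge0.$$
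The first lemma is a form of Han's inequality [3].

*Lemma 1:*
$$\ln\frac PR=\ln|\tau|-\sum_f\mathbb E\ln|\tau_f(s)|=\sum_fD_f\ge0.$$

*Proof:* The first equality holds because $p(C)/r(C)=|\tau|/|C|$. The fields other than $f$ determine both $\tau_f(s)$ and $\pi_f$. Given those fields, $s_f$ is uniform on $\tau_f(s)$. Hence
$$D_f=H(s_f\mid s_1,\dots,s_{f-1})-\mathbb E\ln|\tau_f(s)|.$$
Summing with the chain rule gives the second equality. ■

*Lemma 2:* We have $\ln q\le\kappa\le\frac{q\ln q}{q-1}\le2\kappa\ln2$. Moreover, for $1/q\le\theta\le1$,
$$\theta\ln\frac1\theta\le\kappa(1-\theta)\ln\frac1{1-\theta},\tag{1}$$
where the right side is 0 at $\theta=1$.

*Proof:* The function $\psi(u)=-\ln(1-u)/u=\sum_{i\ge0}u^i/(i+1)$ is increasing on $(0,1)$, and $\kappa=\psi(1-1/q)/\psi(1/q)$. For $\theta<1$, inequality (1) says that $\psi(1-\theta)/\psi(\theta)\le\kappa$, which follows by monotonicity. The bound $\kappa\ge\ln q$ follows from $(q-1)\ln\frac q{q-1}\le1$. The other bounds follow from $\psi(1-1/q)=\frac{q\ln q}{q-1}$ and $1\le\psi(1/q)\le\psi(1/2)=2\ln2$. ■

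We now prove the dimension-free bound. The proof changes the fields of the seed one at a time, using only values that the seed permits. A Metropolis–Hastings type of correction [4] keeps every intermediate input uniform on $\tau$, so the loss at each step can be bounded separately.

*Theorem 1:* For every $N$ and every nonempty $\tau\subseteq\mathcal X^N$,
$$P\ge R^{\beta}.$$

*Proof:* Draw $s$ uniformly from $\tau$ and set $y=s$. We update the fields of $y$ in the order $f=N,N-1,\dots,1$. Before field $f$ is updated, the following will hold:

- $y$ is uniform on $\tau$;
- $y\in\hat\tau(s)$;
- $y$ agrees with $s$ in fields $1,\dots,f$.

*The update.* Write $A=\tau_f(y)$ and $L=\tau_f(s)$. Both contain $y_f=s_f$. For $v,v'\in\tau$ that agree outside field $f$, define the number
$$a(v,v')=\Pr[v'_f\in L\mid y=v].$$
Note that $a(v,v)=1$. Propose $y'$ by replacing $y_f$ with a fresh uniform element of $A$. If $y'_f\notin L$, reject the proposal. Otherwise accept it with probability $a(y',y)$. Upon acceptance, replace $y$ by $y'$.

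For distinct $v,v'$ as above, the conditional probability of moving from $v$ to $v'$ is
$$\frac{a(v,v')\,a(v',v)}{|\tau_f(v)|}.$$
This is symmetric in $v$ and $v'$, so $y$ remains uniform. The other two properties pass to the next step by construction.

*The rejection probability.* The pair $(y,y')$ is exchangeable. Therefore
$$\begin{aligned}\Pr[\text{reject}]&=\mathbb E[1-a(y,y')a(y',y)]\\&\le2\,\mathbb E[1-a(y,y')]=2\,\mathbb E\,U_A(\mathcal X\setminus L).\end{aligned}$$
Since $s$ and $y$ share their first $f-1$ fields, they determine the same conditional law $\pi=\pi_f$. Since both are uniform on $\tau$,
$$\mathbb E\,\mathrm{KL}(U_A\|\pi)=\mathbb E\,\mathrm{KL}(U_L\|\pi)=D_f.$$
Apply the Gibbs inequality $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^\phi$ to the indicator $\phi$ of $\mathcal X\setminus L$. This gives
$$U_A(\mathcal X\setminus L)\le\mathrm{KL}(U_A\|\pi)+(e-1)\,\pi(\mathcal X\setminus L).$$
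Also, $\pi(\mathcal X\setminus L)\le-\ln\pi(L)\le\mathrm{KL}(U_L\|\pi)$. Taking expectations,
$$\Pr[\text{reject at field }f]\le2e\,D_f.\tag{2}$$

*The entropy of one update.* Let $t$ be the final value of $y$. Condition on $s$ and on the value of $y$ just before field $f$ is updated. This is the same as conditioning on $(s,t_{f+1},\dots,t_N)$. Let $n=|A|$, and let $\varepsilon$ be the conditional rejection probability.

The proposal $y'=y$ is always accepted. Thus $t_f=s_f$ with probability $u=1/n+\varepsilon$, and every other value has probability at most $1/n$. The conditional entropy of $t_f$ is therefore at least
$$(1-u)\ln n+u\ln\frac1u=\ln n-u\ln(un).$$
For $n\ge2$, the convex function $u\ln(un)$ equals 0 at $u=1/n$ and $\ln n$ at $u=1$. Hence
$$u\ln(un)\le\varepsilon\,\frac{n\ln n}{n-1}\le\varepsilon\,\frac{q\ln q}{q-1}.$$
For $n=1$ we have $\varepsilon=0$ and $u\ln(un)=0$. We now average, using (2), Lemma 2, the identity $\mathbb E\ln|A|=\mathbb E\ln|L|$, and $4e\ln2<8$:
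$$H(t_f\mid s,t_{f+1},\dots,t_N)\ge\mathbb E\ln|\tau_f(s)|-8\kappa D_f.$$

*Summation.* Since $t\in\hat\tau(s)\cap\tau$, the chain rule and Lemma 1 give
$$\mathbb E\ln|\hat\tau(s)\cap\tau|\ge H(t\mid s)\ge\mathbb E\ln|\hat\tau(s)|-8\kappa\ln\frac PR.$$
That is, $\ln P\ge-8\kappa\ln(P/R)$, which rearranges to $P\ge R^\beta$. ■

*Corollary 1:* If $\tau$ is a union of $m$ product sets, possibly overlapping, then $R\ge1/m$ and $P\ge m^{-\beta}$.

*Proof:* Assign each seed to one of the product sets containing it, and let $\mu_i$ be the fraction assigned to the $i$th. The local product of such a seed contains the $i$th set, so its recall is at least $\mu_i$. Thus $\ln R\ge\sum_i\mu_i\ln\mu_i\ge-\ln m$. Apply Theorem 1. ■

Next we obtain the exponent $\alpha$. The product set may now be chosen adversarially after the seed is known.

*Theorem 2:* Let $\tau\subseteq\mathcal X^N$ have density $\rho>0$, let $0<\delta<1$, and put
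$$\Lambda=1+\sqrt{\frac N2\ln\frac N{\delta\rho}}.$$
For all but at most a $\delta$ fraction of seeds $s\in\tau$, every product set $C$ containing $s$ satisfies the equivalent inequalities
$$p(C)\ge g(C)^{\kappa}\,q^{-(\kappa+1)\Lambda},\qquad p(C)\ge\big(\rho\,r(C)\big)^{\alpha}\,q^{-\Lambda}.\tag{3}$$
In particular, if $q$ is fixed, $\rho=e^{-o(N)}$ and $\delta=1/N$, then these sets satisfy $p(C)\ge r(C)^\alpha e^{-o(N)}$.

*Proof:* The two inequalities are equivalent because $g=\rho r/p$. Let $\sigma$ be the set of seeds lying in some product set that violates (3). Suppose for a contradiction that $|\sigma|>\delta|\tau|$.

*A small space of polynomials.* Identify $\mathcal X$ with $\{0,\dots,q-1\}\subset\mathbb R$. Define
$$W(i)=\kappa(q-i)\ln\frac{q-i}q\quad(0\le i<q),\qquad W(q)=0,$$
and let $w(i)=W(i+1)-W(i)$ for $i\in\mathcal X$. Since $W$ is convex, $w$ is increasing. It has mean zero on $\mathcal X$, with $w(0)=-\ln q$ and $w(q-1)=\kappa\ln q$. For $j\in\mathcal X^N$, write $w(j)=\sum_fw(j_f)$ and $x^j=\prod_fx_f^{j_f}$.

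Put $\lambda=(\kappa+1)(\Lambda-1)\ln q$. Let $V$ be the real span of the monomials $x^j$ with $j\in\mathcal X^N$ and $w(j)\le-\lambda$. Hoeffding's inequality [5], applied to a uniform $j$, gives
$$\dim V\le q^N\exp\!\left(-\frac{2\lambda^2}{N(\kappa+1)^2\ln^2q}\right)=\frac{\delta|\tau|}N.$$

*A subset on which $V$ is evenly spread.* For $S\subseteq\sigma$, let $\operatorname{rk}S$ be the dimension of the space $V|_S$ of restrictions to $S$. Choose a nonempty $\omega\subseteq\sigma$ that minimizes $\eta=\operatorname{rk}\omega/|\omega|$. This is the choice made in the principal partition of a matroid [6]. Comparison with $\sigma$ shows that $\eta\le1/N$.

For any $Y\subseteq\omega$, the functions in $V|_\omega$ that vanish outside $Y$ form a space of dimension
$$\operatorname{rk}\omega-\operatorname{rk}(\omega\setminus Y)\le\eta|\omega|-\eta|\omega\setminus Y|\le|Y|/N.\tag{4}$$
We show that every product set meeting $\omega$ satisfies (3). This will contradict $\emptyset\ne\omega\subseteq\sigma$.

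*Polynomials supported on a product set.* Let $C=\prod_fL_f$ meet $\omega$. Put $Y=C\cap\omega$, $\ell_f=|L_f|$ and $d_f=q-\ell_f$.

Let $J$ be the set of exponents of the lexicographic standard monomials of $Y$ (see [7]). These are the monomials whose restrictions to $Y$ are not combinations of lexicographically smaller monomials. They form a basis of the functions on $Y$, so $|J|=|Y|$. Every monomial multiple of a nonstandard monomial is nonstandard, so $J$ is closed under decreasing coordinates. Finally, $j_f<\ell_f$ for all $j\in J$, because $\prod_{z\in L_f}(x_f-z)$ vanishes on $Y$.

On $\mathcal X^N$, the polynomial
$$G(x)=\prod_f\prod_{z\in\mathcal X\setminus L_f}(x_f-z)$$
is nonzero exactly on $C$. The functions $Gx^j$, for $j\in J$, are therefore linearly independent on $\omega$ and vanish on $\omega\setminus Y$.

Each monomial of $Gx^j$ has exponent at most $d+j\in\mathcal X^N$, coordinatewise. Since $w$ is increasing, $Gx^j\in V$ whenever $w(d+j)\le-\lambda$. By (4), this inequality holds for at most a $1/N$ fraction of $J$. We always have $w(d+j)\ge-N\ln q$. Hence, for $j$ uniform on $J$,
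$$\mathbb E\,w(d+j)\ge-\lambda-\ln q\ge-(\kappa+1)\Lambda\ln q.\tag{5}$$

*From weight to cardinality.* Fix a field $f$ and write $\ell=\ell_f$. Given the other coordinates of $j$, the coordinate $j_f$ is uniform on $\{0,\dots,n-1\}$ for some $n=n_f(j)$ with $1\le n\le\ell$. The conditional mean of $w(d_f+j_f)$ is
$$\begin{aligned}\frac{W(d_f+n)-W(d_f)}n&=\kappa\ln\frac q\ell-\kappa\,\frac{\ell-n}n\ln\frac\ell{\ell-n}\\&\le\kappa\ln\frac q\ell+\ln\frac n\ell.\end{aligned}$$
The last step is (1) with $\theta=n/\ell\ge1/q$.

Lemma 1, applied to the set $J$, gives $\sum_f\mathbb E\ln n_f(j)\le\ln|J|$. Also, $|J|=|Y|\le|C\cap\tau|$. Summing over the fields therefore yields
$$\mathbb E\,w(d+j)\le\kappa\ln\frac1{g(C)}+\ln p(C).$$
Together with (5), this is the first inequality in (3), and we have the required contradiction. ■

Finally, we verify Algorithm 1.

*Theorem 3:* Suppose that membership in $\tau$ depends on at most $k$ fields. For every seed $s\in\tau$, Algorithm 1 returns $\hat\tau(s)$ with probability at least $1-\delta$, using $q\lceil32k\ln(Nq/\delta)\rceil$ queries.

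*Proof:* Fix $f$ and $x$, and let $\gamma=1/(4k)$. Given $f\in\mathcal F$, with probability at least $3/4$ the group contains no relevant field other than possibly $f$. In that case, its answer correctly indicates whether $x\in\tau_f(s)$.

Score a group by $Z=1$ if it contains $f$ and votes correctly, by $Z=-1$ if it contains $f$ and votes incorrectly, and by $Z=0$ otherwise. Then
$$\mathbb E\,2^{-Z}\le1-\gamma+\gamma\left(\tfrac38+\tfrac12\right)=1-\gamma/8.$$
By Markov's inequality, the total score is nonpositive with probability at most $e^{-\gamma T/8}\le\delta/(Nq)$. A union bound over $f$ and $x$ completes the proof. ■

## V. Related work

The model and the HPSL algorithm come from [1], whose correctness theorem assumes that $\tau$ is a product set. Local explanation methods such as Anchors [8] also describe a neighborhood of an input by a rule, and establish its precision by sampling. Our bounds apply to arbitrary triggers before any such sampling.

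The quantity $D=\ln(P/R)$ is the dual total correlation [3] of the uniform distribution on $\tau$. Austin [9] shows that a mixture of $m$ product measures has dual total correlation at most $\ln m$, an observation close to the easy half of Corollary 1. He also shows that a measure with dual total correlation $o(N)$ is a controlled mixture of measures that are near products in transportation distance. That notion of nearness permits errors in a small fraction of the fields, whereas precision concerns exact membership. Ellis, Friedgut, Kindler and Yehudayoff [10] approximate a set by a product set when the Loomis–Whitney inequality is nearly tight. Theorem 1 needs no near-equality assumption.

For Boolean fields, $D/\ln2$ is the edge-isoperimetric excess of $\tau$. Ellis [11] treats small excess, and Keevash and Long [12] and Keller and Lifshitz [13] treat arbitrary excess. The sharp bound in [13] approximates $\tau$ to relative error $\epsilon$ by a union of $2^{2^{O(D/\epsilon)}}$ subcubes. Theorem 1 asks less of each product set, but its dependence is singly exponential, since it is equivalent to $P\ge e^{-8\kappa D}$. It also concerns the particular set found from a random seed, and its dependence on $q$ has the optimal order.

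The closest precursor of Theorem 2 is the algebraic bound of Samei, Semukhin, Yang and Zilles [14] for recursive teaching dimension. It implies that a Boolean set of density $e^{-o(N)}$ has a point that cannot be isolated by fixing $(1/2-\epsilon)N$ fields, for fixed $\epsilon>0$ and large $N$. We share their idea of representing a subcube by a polynomial and counting dimensions. Theorem 2 gives the full quantitative form: for almost every point, fixing any $k$ of its fields leaves at least $2^{N-2k-o(N)}$ points of the set. The sparsification theorem of Lovett, Wu and Zhang [15] also controls adaptively chosen Boolean subcubes, but does not identify this exponent.

## VI. A worst-case example

In place of experiments, we analyze the server example from the introduction. For integers $M\ge q-1$ and $c>M$, let $N=qc-M$ and
$$\tau=\{s\in\mathcal X^N:\text{no value occurs in more than }c\text{ fields}\}.$$

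*Theorem 4:* Fix $q$ and $M$, and let $c\to\infty$. Then $\rho=N^{-O(1)}$. For a fraction of seeds bounded away from zero, HPSL returns $C=\hat\tau(s)$ under every splitting rule, and
$$r(C)=e^{-\Theta(N)},\qquad p(C)=r(C)^{\alpha+o(1)}.$$
Moreover, $\lim_{M\to\infty}\lim_{c\to\infty}\ln P/\ln R=\alpha$.

*Proof:* A seed uses each value $x$ exactly $c-b_x$ times, where the $b_x$ are nonnegative integers summing to $M$. Each vector $b$ corresponds to $N!/\prod_x(c-b_x)!$ seeds. By Stirling's formula, these counts are all $q^NN^{-O(1)}$, which gives the density. Their ratios tend to 1, so $b$ is asymptotically uniform.

Call a value *full* if $b_x=0$, and let $z\le q-1$ be the number of full values. The number of vectors $b$ with a given $z$ is
$$\binom qz\binom{M-1}{q-z-1}.\tag{6}$$

A field may keep its value or change to any value that is not full. Hence
$$|\hat\tau(s)|=(q-z+1)^{zc}(q-z)^{N-zc}.$$
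Within $\hat\tau(s)$, a full value can occur only where it occurs in $s$. Every member of $\tau$ has total unused capacity $M$. Thus a member of $\hat\tau(s)\cap\tau$ changes at most $M$ of the $zc$ fields holding full values, and
$$|\hat\tau(s)\cap\tau|\le N^{O(1)}(q-z)^{N-zc}.$$
Permuting the values of the other fields gives a matching lower bound, up to a polynomial factor. Consequently,
$$\begin{aligned}-\ln p(\hat\tau(s))&=cz\ln(q-z+1)+O(\ln c),\\-\ln r(\hat\tau(s))&=c\,[\,q\ln q-(q-z)\ln(q-z)\,]+O(\ln c).\end{aligned}\tag{7}$$
For $z=1$, the ratio of the leading terms is $\alpha$. By (6), this case has positive limiting probability.

If $z=1$ and HPSL stops early at a group, then setting the whole group to the full value leaves the input in $\tau$. Every field in the group must therefore already hold that value. Such fields have $\tau_f(s)=\mathcal X$, so HPSL returns $\hat\tau(s)$.

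For the last assertion, both leading terms in (7) vanish when $z=0$. By (6), the limiting probability of $z\ge2$ is $O_q(1/M)$ times that of $z=1$. Averaging (7), and letting first $c$ and then $M$ tend to infinity, proves the claim. ■

Thus, for sufficiently small fixed $\delta$, no smaller exponent can replace $\alpha$ in Theorem 2. This remains true for triggers of inverse polynomial density, and with any correction factor $e^{-o(N)}$.

Let $\beta^*(q)$ be the least exponent such that $P\ge R^{\beta^*(q)}$ for all $N$ and $\tau$. Theorems 1 and 4 give
$$\frac1{8\kappa+1}\le1-\beta^*(q)\le\frac1{\kappa+1}.$$
By Lemma 2, $\beta^*(q)=1-\Theta(1/\log q)$.

## VII. Conclusions

Product set generalization from a uniformly random seed has a guarantee even when the product model is wrong. In geometric mean, the precision of the local product is at least its recall raised to the power $1-\Theta(1/\log q)$, in every dimension. For fixed $q$ and triggers of density $e^{-o(N)}$, the sharp exponent, up to a factor $e^{-o(N)}$, is $\alpha$. For almost all seeds, that bound covers HPSL under every splitting rule.

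It remains open whether $\beta^*(q)=\alpha$. For Boolean fields, this asks whether every nonempty subset of the cube satisfies $P^2\ge R$. It would also be useful to identify test case reduction procedures whose output seeds retain a guarantee of this kind.
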